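# Distributed Hypothesis Testing with Finite Memory and Size-Independent Cost on Large and Infinite Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed hypothesis testing (or social learning) by anonymous agents with finite memory, on a connected undirected network that may be very large or infinite. Suppose that degrees are at most $\Delta$, that every two hypotheses are distinguished by someone within distance $r$ of each agent, and that each agent receives a single independent signal whose probabilities are positive multiples of $1/Q$. Given these parameters, we construct a randomized finite automaton with the following guarantees on all networks above a fixed size. Every agent settles on a hypothesis and stops transmitting, and its expected time and expected number of bits are bounded independently of the network. On a finite network the decision is exactly the maximum-likelihood estimate from all the signals. On an infinite network it is almost surely the true state.

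We then let agents draw fresh signals, possibly correlated across agents. One algorithm, which stores a constant number of bits per link and knows no global parameter except the number of hypotheses, learns almost surely with finitely many transmissions and signals per agent. This holds on every infinite locally finite network for which some finite $r$ exists and nonzero differences between likelihood functions are bounded away from zero.

## 1 Introduction

A large network can know far more than any of its members. Each agent may receive only a weak signal about the state of the world, while the signals together identify that state with near certainty. *Distributed hypothesis testing*, or *social learning*, asks how the agents can reach this conclusion by talking only to their neighbors, and what it costs them to do so.

In the standard algorithms, agents exchange real-valued beliefs at every time-step [2, 3]. Such rules can match the error exponent of a central observer [4], and their messages can be thinned and quantized [5], but in general the exchange never ends. Sundaram and Mitra [1] showed that it can end: under their process-of-elimination algorithm, the agents almost surely learn the state and fall silent in finite time. That time grows with the network, however. The algorithm runs in epochs at least twice as long as the diameter, which the agents must know, and a change at one agent makes all agents transmit. Each agent also reads signals and updates a real-valued belief forever. We ask whether memory, sensing, time and communication can all be finite, with per-agent bounds that do not depend on the size of the network, at no loss in accuracy.

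Known results give reasons for doubt. With bounded likelihood ratios, a single finite automaton has error probability bounded away from zero [6], and an infinite line of agents who each decide once cannot learn almost surely [7]. On the complete graph with random contacts, agents with constant memory cannot reach majority consensus with a constant number of contacts each [8].

The positive results each give up one of our requirements. Bayesian agents learn on infinite undirected networks [9], but they know the network and have unlimited memory. Finite automata can compute a majority on any finite connected graph [10, 11], with time guarantees that grow with its size. Very small automata recover the bias of independent bits on lattices and regular trees [12], using the special geometry of those graphs. Closest to our approach is the I-LEAG algorithm of Birk et al. [13], which aggregates data over a hierarchy of clusters and communicates only where clusters conflict. Its hierarchy is built beforehand for the whole network, and the agents have to store it.

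### Contributions of this paper

First, we give a finite-state algorithm for undirected bounded-degree networks above a fixed size, in which each agent receives one independent signal (Theorem 1). It needs bounds on the degree, on the distance to informative agents, and on the precision of the likelihoods. Any prescribed moment of an agent's stopping time, and of its number of transmitted bits, is bounded uniformly over these networks. The outcome is the centralized maximum-likelihood decision if the network is finite, and almost surely the true state if it is infinite. To our knowledge, no earlier algorithm combines constant memory, constant expected cost per agent and the centralized decision on general bounded-degree networks.

Second, we treat streams of signals with arbitrary correlation across agents (Theorem 2). Assume that informative agents lie within some finite distance of everyone and that their informativeness has some positive lower bound. Then agents who know neither constant, and who have a constant number of bits per link, learn almost surely on every infinite locally finite undirected network. Each of them eventually stops transmitting and sensing. Here we do not obtain a uniform bound on time.

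We take from [13] the idea of moving up a hierarchy only on conflict. We also use cluster merging in the style of spanning-tree algorithms [14, 15], a synchronizer [16], the simulation of a Turing machine on a tree of automata [17], and a Peierls-type count like those used to analyze decoders [18]. What is new is that the hierarchy is built on demand by anonymous finite automata, and that this process is proved to die out on arbitrary bounded-degree graphs.

### Notation and Terminology

A network is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ agents, where $2\le n\le\infty$. It is *locally finite*: every agent $x$ has a finite set $\mathcal N_x$ of neighbors. The letters $c$ and $C$ denote positive constants, which may change from line to line and depend only on the parameters named in the theorem being proved.

We use the Hoeffding–Azuma inequality [19] in the following form. Suppose $|X_j|\le b_j$ and $\mathbb E[X_j\mid X_1,\dots,X_{j-1}]\ge\mu_j$, where $b_j,\mu_j$ are constants and $\mu=\sum_j\mu_j>0$. Then
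$$\mathbb P\Big(\sum_jX_j\le0\Big)\le\exp\Big(-\frac{\mu^2}{2\sum_j b_j^2}\Big).\tag{1}$$

## 2 Problem Formulation

The true state $\theta^*$ belongs to $\Theta=\{\theta_1,\dots,\theta_m\}$. Under state $\theta$, a signal of agent $i$ has distribution $l_i(\cdot|\theta)$ on a finite set. Each agent knows only its own distributions. Agent $i$ is a *source* for a pair $\theta,\theta'$ if $l_i(\cdot|\theta)\ne l_i(\cdot|\theta')$.

**Assumption 1 (Local Identifiability).** There is a finite $r$ such that every pair of distinct states has a source within distance $r$ of every agent.

On a finite network, the existence of such an $r$ is the usual global identifiability condition. Our first result concerns the following signal model.

**Assumption 2 (One Signal Each).** All degrees are at most $\Delta$. Each agent $i$ receives a single signal $s_i$, and the signals are independent. Every value $l_i(w|\theta)$ is a positive integer multiple of $1/Q$.

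Agents have no identifiers. They have private coins, and they tell their links apart by local labels, which they announce at the start. In each synchronous time-step, an agent computes its next state from its own state and those of its neighbors. It transmits its state at time $0$, and afterwards only when the state changes.

An algorithm is *finite-state* if one finite set of states and one update rule serve all agents at all times. In particular, agents have no clock. The signal enters through the initial state. Part of the state is the agent's *opinion*, which is an element of $\Theta$ or is empty.

### Objective

Let $T_i\le\infty$ be the last time at which agent $i$ changes state. After $T_i$ its opinion is fixed and it is silent. Under a finite-state algorithm it transmits $O(T_i+1)$ bits in total.

**Problem 1.** Design a finite-state algorithm for which $\mathbb E[T_i]$ is bounded independently of the network, and whose final opinions are as accurate as the decision of an observer who holds all the signals.

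## 3 A General Limit on Learning from Finitely Many Signals

We first record what cannot be asked of any algorithm.

**Proposition 1.** *Suppose that all signals are independent and all likelihoods are positive. Fix an algorithm, an agent $i$ and a pair $\theta,\theta'$.*

1. *Suppose the pair has finitely many sources, and that under $\theta$, almost surely, they read finitely many signals and $i$ settles on $\theta$. Then under $\theta'$, agent $i$ settles on $\theta$ with positive probability.*
2. *If every source of the pair is at distance more than $t$ from $i$, then under one of the two states, the opinion of $i$ at time $t$ is wrong with probability at least $1/2$.*

*Proof.* For the first part, choose $t$ so that the following event has positive probability under $\theta$: no source reads a signal after time $t$, and $i$ settles on $\theta$. This event is determined by the coins, the signals of non-sources, and the signals of sources up to time $t$. The joint laws of these variables under $\theta$ and $\theta'$ have the same null sets. For the second part, the state of $i$ at time $t$ has the same law under $\theta$ and $\theta'$. ∎

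Thus almost sure learning from finitely many signals per agent requires an infinite network. Uniform bounds on the learning time require Assumption 1.

## 4 Towards a Size-Independent Algorithm: Gaining Intuition

### 4.1 What Can Be Concluded from Local Agreement?

Let each group of agents choose the first hypothesis, in the order $\theta_1,\dots,\theta_m$, that maximizes the product of its members' likelihoods. If a finite network is partitioned into groups that all choose $\theta$, then $\theta$ is also the choice of the whole network, because the defining inequalities can be multiplied. Since the network is connected, it is enough that neighboring groups agree.

**Key Insight.** Agreement with the neighbors needs no further communication. Disagreement shows that one of two groups is wrong, which is exponentially unlikely in that group's size. Groups should therefore grow only in response to disagreement.

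### 4.2 How Far Should a Disagreement Be Allowed to Spread?

Groups that grow in response to disagreement depend on the signals, so we have to control all shapes that they might take. A graph can have exponentially many connected sets of size $s$ through a given agent. With weak signals, this count overwhelms the probability $e^{-\gamma s}$ that a given set is wrong. We must also keep a wrong group from setting off activity that never ends.

**Key Insight.** We will ensure that a wrong group of size $s$ disturbs only agents within distance $O(s)$. We will also begin by forming *blocks* without looking at the signals. Each block has at least $2^K$ members but only $2^{O(K^2)}$ neighbors. For unions of blocks, the number of shapes drops to $\exp(O(K^22^{-K})s)$, which is negligible when $K$ is a large constant.

## 5 A Finite-State Algorithm with Size-Independent Cost

We call Algorithm 1 the Merge-on-Disagreement (MoD) algorithm.

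> **Algorithm 1 (MoD).** Input: an integer $K\ge0$.
>
> Each agent starts at height $0$, with no parent, opinion or marks. At height $h$ it follows these rules.
>
> 1. **Wake.** If $h\le3K$, the agent is always awake. If $h>3K$, it arrives at height $h$ asleep, and wakes when
>    - (a) a neighbor is awake at height $h+1$, or
>    - (b) its parent or one of its children is awake at height $h$, or
>    - (c) a neighbor at height at least $h$ has a different opinion.
>
>    It then stays awake until it rises.
> 2. **Report.** An awake agent becomes *ready* when no neighbor is below height $h$ and all its children are ready.
> 3. **Work.** When a root is ready, its tree performs the *vote*, *cover* or *join* task, according as $h\equiv0,1,2\pmod 3$.
> 4. **Rise.** The root rises to $h+1$ when the task ends. Any other agent rises when its parent is at $h+1$. On rising, an agent ceases to be ready. If $h+1$ is a multiple of $3$, it replaces its pointer `parent` by its pointer `next`.

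### 5.1 Components of the MoD Algorithm

#### Heights and clusters

An agent at height $h$ has *level* $\lfloor h/3\rfloor$. Its pointer `parent` names a neighbor, or is empty, in which case the agent is a *root*. Agent $y$ is a *child* of $x$ if it points to $x$ and has the same level. A tree that performs a task at level $k$ is a *level-$k$ cluster*. Its neighbors are the neighbors of its members.

An agent rises only after being ready, so the heights of neighbors differ by at most one. It therefore suffices to store $h\bmod3$ and $\min\{h,3K+1\}$. A sleeping agent changes state only by waking.

#### Computing on a cluster

A task is carried out by a token that starts at the root and walks around the tree in depth-first order. One circuit of a cluster $W$ is a *tour*, and takes $\Theta(|W|)$ steps. Each agent has a fixed number of work cells for each of its appearances on the tour. The token then acts as the head of a Turing machine with $\Theta(|W|)$ cells, which can read the states of members and neighbors. All deterministic computations below use linear space and polynomial time, so finitely many states per agent suffice.

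#### Scores

Agent $x$ starts with the integers $a_x(\theta)=Q\,l_x(s_x|\theta)$. Before running Algorithm 1, the agents perform $r$ steps of the update
$$a_x(\theta)\leftarrow a_x(\theta)^{\Delta+1-|\mathcal N_x|}\prod_{y\in\mathcal N_x}a_y(\theta).\tag{2}$$
This spreads the evidence of each source over nearby agents, and leaves integers no larger than $Q^{(\Delta+1)^r}$.

The *verdict* of a finite set $W$ is the first $\theta$ that maximizes $\prod_{x\in W}a_x(\theta)$. These products have $O(|W|)$ bits. On a finite network, (2) only raises the product over $\mathcal V$ to a power. Hence the verdict of $\mathcal V$ is the maximum-likelihood estimate.

#### The vote task (height $3k$)

If $k\ge K$, the cluster computes its verdict. Each member adopts it as its opinion at the moment of rising.

For every $k$, the cluster then tests whether it has at least $2^{k+1}$ members. If so it is *large*, and otherwise it is *small*. For this test, $k$ is kept in unary as tally marks on $k$ members, and one mark is added after the test.

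Finally, the cluster erases the claims and claimant marks of the previous level (defined next), and declares all its members *open*.

#### The cover task (height $3k+1$)

A large cluster does nothing. A small cluster repeats a *round*, in which it tosses a fair coin and makes four tours.

1. On heads, it closes all its members.
2. It looks for a neighbor that has a *claim* on one of its members, or that carries a *claimant mark*.
3. If the coin shows heads and tour 2 found nothing, it looks for an open neighbor. The first member to see one places a claim on it, by recording the link that leads to it.
4. If it placed a claim, it gives all its members the claimant mark and leaves them closed. Otherwise it opens all its members.

The task ends after a round in which tour 2 found something or a claim was placed. In tour 3, an open neighbor must belong to another cluster. This is how anonymous agents recognize an edge that leaves their cluster.

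#### The join task (height $3k+2$)

The cluster is a *hub* if it is large or one of its members has been claimed. It is a *claimant* if it has placed a claim, and a *follower* if it is neither of these. It now writes the pointers `next`.

- A hub copies `parent` to `next`.
- A claimant orients its tree towards the member holding the claim, and points that member to the claimed agent.
- A follower orients its tree towards a member that has a neighbor with a claimant mark, and points that member to this neighbor.

Claimants and followers erase their tally marks.

### 5.2 Analysis of the MoD Algorithm

The first two lemmas do not depend on how verdicts are computed. Put
$$M_k=\prod_{j<k}(1+\Delta2^{j+1})^2=2^{O(k^2)}.$$

**Lemma 1.** *Let $n\ge2^K$ and let all degrees be at most $\Delta$. The following hold almost surely.*

1. *An agent that is awake at height $h$ belongs to a cluster that completes the task of height $h$, and the agent rises.*
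2. *A level-$k$ cluster has between $2^k$ and $M_k$ members. A level-$(k+1)$ cluster consists of one level-$k$ hub, its claimants, and followers attached to those claimants. In particular, any two clusters are nested or disjoint.*
3. *Given the past at its start, a level-$k$ cover task lasts more than $u2^k$ steps with probability at most $2e^{-cu}$, for an absolute constant $c>0$.*
4. *If every agent changes state finitely often, then all final opinions coincide, and the clusters in which the agents last voted partition $\mathcal V$.*

*Proof.* We first check that the three roles are consistent. During a level-$k$ cover task, all neighbors of the cluster have height $3k+1$ or $3k+2$, and those outside it cannot start their join task. During a level-$k$ join task, all neighbors have height $3k+2$ or $3k+3$, and none can start its next vote task. In both cases the neighbors have erased the claims and claimant marks of level $k-1$, but not those of level $k$. Every claim on a cluster is therefore placed before its join task starts, and is visible during that task.

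A claimant is never claimed. Indeed, its members are closed from tour 1 of its last round onwards, only open agents can be claimed, and an earlier claim would have been found in tour 2. So each cluster has exactly one role, and claimants claim hubs. A follower must have ended its cover task by seeing a claimant mark, so its join task is well defined.

We prove parts 1–3 by induction on the height. Let $x$ be awake at height $h$. Its lower neighbors wake by rule (a), and reach height $h$ by induction. Its parent and children then wake by rule (b), and the same argument applies to them in turn. Consider the tree explored in this way.

- If $h=0$, it is a single agent.
- If $h$ is not a multiple of $3$, it is the cluster that performed the preceding task.
- If $h=3k+3$, it consists of level-$k$ clusters, with pointers from followers to claimants and from claimants to a hub. Its only root is that of the hub. It contains all claimants of the hub, since they are adjacent to the hub. The hub is large or has a claimant, so the tree has at least $2^{k+1}$ members. Claimants and followers are small, so it has at most $M_k(1+\Delta2^{k+1})^2$ members.

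In each case the tree is finite. Its members become ready from the leaves upwards, and the task starts. Vote and join tasks terminate, so it remains to treat the cover task of a small level-$k$ cluster $W$.

We claim that $W\ne\mathcal V$. If $k<K$, this follows from $|W|<2^{k+1}\le n$. If $k\ge K$ and $W=\mathcal V$, consider the first agent to wake at height $3k+1$. Rules (a) and (b) cannot apply to it. Rule (c) cannot apply either, since all agents at that height hold the verdict of $W$. So no agent wakes at that height, a contradiction.

Hence $W$ has a neighbor $y$ in another level-$k$ cluster $W'$. While the task of $W$ runs, $y$ is open unless $W'$ is small and is either in a round with heads or has become a claimant. A round of a small level-$k$ cluster lasts between $2^k$ and $b2^k$ steps, for an absolute constant $b$.

In a window of $3b2^k$ steps, each of $W$ and $W'$ tosses at most $3b+1$ coins. Given the past, with probability at least $2^{-6b-2}$, all these coins show heads for $W$ and tails for $W'$. In that case, after the first third of the window, $y$ is open throughout or carries a claimant mark throughout. Unless it has already finished, $W$ then performs a full round with heads, and that round ends its task. This proves part 3 and completes the induction.

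For part 4, no agent is awake in its final state, by part 1. If two neighbors had different final opinions, rule (c) would wake one of them. So all opinions coincide, by connectivity. If the last voting clusters of two agents intersect, they are nested. Both agents' levels of last vote are then equal, because all members of a cluster take part in its vote, and so the two clusters coincide. ∎

All agents reach height $3K+1$. We call the level-$K$ clusters *blocks*. Let $\mathcal H$ be the graph whose vertices are the blocks, two blocks being adjacent if an edge joins them. Its degrees are at most $\Gamma=\Delta M_K$. Write $d_{\mathcal H}$ for the distance between agents, or sets of agents, measured between their blocks. A cluster is *wrong* if its level is at least $K$ and its verdict is not $\theta^*$.

**Lemma 2.** *Under the hypotheses of Lemma 1:*

1. *For $k\ge K$, any two members of a level-$k$ cluster are at $\mathcal H$-distance at most $8(2^{k-K}-1)$.*
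2. *If $x$ wakes at a height $h>3K$, there is a wrong cluster $W$ of some level $\ell$ with $h\le3\ell+3$ and $d_{\mathcal H}(x,W)\le64\cdot2^{\ell-K}$.*

*Proof.* Two members of a level-$(k+1)$ cluster are joined by a path through the hub and at most four small level-$k$ clusters. Each small cluster has fewer than $2^{k+1-K}$ blocks. The diameter bound therefore grows by at most $8\cdot2^{k-K}$ from level $k$ to level $k+1$. This gives part 1.

For part 2, trace back the reason why $x$ woke. Rule (b) leads to an agent of the same cluster that woke earlier at the same height. Rule (a) leads to a neighbor that woke earlier at the next height. Times strictly decrease, so the trace ends at an agent $z$ that woke by rule (c) at some height $g\ge h$.

Both $z$ and the neighbor it disagreed with held verdicts of clusters of level at least $\lfloor(g-1)/3\rfloor\ge K$. One of these two clusters is wrong. Call it $W$ and let $\ell$ be its level, so that $g\le3\ell+3$. For each height from $h$ to $g$, the route from $x$ to $W$ crosses one cluster and at most one further edge. By part 1,
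$$d_{\mathcal H}(x,W)\le\sum_{j=3K+1}^{3\ell+3}8\cdot2^{\lfloor j/3\rfloor-K}\le48\cdot2^{\ell-K}+16\cdot2^{\ell-K}.\qquad∎$$

We now bring in the signals. For $\theta\ne\theta^*$, let
$$\lambda_x(\theta)=(\Delta+1)^{-r}\ln\frac{a_x(\theta^*)}{a_x(\theta)}.$$
Call a finite union $U$ of blocks *misleading* if there are false hypotheses $\theta_x$, constant on each block, with $\sum_{x\in U}\lambda_x(\theta_x)\le0$. Every finite disjoint union of wrong clusters is misleading. Put
$$\kappa=2Q^{-2}(\Delta+1)^{-r},\qquad\gamma=\frac{\kappa^2}{2\ln^2Q}.$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, with $n\ge2^K$ and $2^K\gamma\ge2\ln m$. Given the blocks, a finite union $U$ of blocks is misleading with probability at most $e^{-\gamma|U|/2}$.*

*Proof.* The blocks are independent of the signals. To see this, note that an agent below height $3K$ is always awake and ignores scores and opinions. Its neighbors cannot start a task at height $3K$ until it has reached that height. So the evolution of every agent up to its arrival at height $3K$ depends only on coins.

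Let $P$ be the symmetric stochastic matrix with entry $1/(\Delta+1)$ on each edge and the remaining mass on the diagonal. By (2),
$$\lambda_x(\theta)=\sum_iP^r(x,i)\ln\frac{l_i(s_i|\theta^*)}{l_i(s_i|\theta)}.$$
Each logarithm has nonnegative mean and absolute value at most $\ln Q$. For a source of the pair $\theta^*,\theta$, the two distributions are at total variation distance at least $1/Q$, so the mean is at least $2/Q^2$ by Pinsker's inequality. Also $P^r(x,i)\ge(\Delta+1)^{-r}$ whenever $i$ is within distance $r$ of $x$. Assumption 1 now gives $\mathbb E\lambda_x(\theta)\ge\kappa$.

Fix false hypotheses $\theta_x$, and group the terms of $\sum_{x\in U}\lambda_x(\theta_x)$ by the signal they involve. This gives independent variables bounded by $f_i\ln Q$, where $f_i=\sum_{x\in U}P^r(x,i)$. We have $0\le f_i\le1$ and $\sum_if_i=|U|$. By (1),
$$\mathbb P\Big(\sum_{x\in U}\lambda_x(\theta_x)\le0\Big)\le e^{-\gamma|U|}.\tag{3}$$
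There are at most $m^{|U|/2^K}\le e^{\gamma|U|/2}$ choices of hypotheses that are constant on blocks. ∎

We can now prove the main result.

**Theorem 1.** *Fix $m,\Delta,r,Q$ and $q\ge1$. There are $K$ and $C$, depending only on these numbers, such that MoD is a finite-state algorithm with the following properties on every network with $2^K\le n\le\infty$ that satisfies Assumptions 1 and 2.*

1. *Every agent $v$ satisfies $\mathbb E[T_v^q]\le C$. In particular, its expected stopping time and expected number of transmitted bits are bounded independently of the network.*
2. *If $n=\infty$, then almost surely every final opinion is $\theta^*$.*
3. *If $n<\infty$, then for every realization of the signals, almost surely all agents stop with their opinion equal to the maximum-likelihood estimate from all $n$ signals (ties going to the smallest index). This estimate is wrong with probability at most $me^{-\gamma n}$.*

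*Proof.* Let $\varepsilon=129\cdot2^{-K}\ln(4\Gamma^2)$. Since $\ln\Gamma=O(K^2)$, we can choose $K$ so that
$$2^K\gamma\ge2\ln m\qquad\text{and}\qquad\varepsilon\le\frac{\gamma}{24q}.$$
Fix an agent $v$, and put $\rho(W)=64|W|/2^K$.

*Step 1: Long strings of wrong clusters are unlikely.* A *string* is a sequence $W_1,\dots,W_j$ of disjoint wrong clusters such that
$$d_{\mathcal H}(v,W_1)\le\rho(W_1),\qquad d_{\mathcal H}(W_a,W_{a+1})\le\rho(W_a)+\rho(W_{a+1})+1.$$
Its *size* is $\sigma=\sum_a|W_a|$. Let $E_s$ be the event that some string has size at least $s$.

Adding shortest connecting paths to a string of size $\sigma$ gives a connected set of blocks that contains the block of $v$. This set has at most
$$\sigma/2^K+2\sum_a\rho(W_a)=129\sigma/2^K$$
blocks. The union of the $W_a$ is a misleading subset of it, with $\sigma$ agents.

A connected set of $t$ blocks containing a given block is described by a depth-first walk, so there are at most $\Gamma^{2t}$ such sets. Each has $2^t$ subsets. Summing over $t\le129\sigma/2^K$ gives at most $(4\Gamma^2)^{129\sigma/2^K}=e^{\varepsilon\sigma}$ candidates. By Lemma 3,
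$$\mathbb P(E_s)\le\sum_{\sigma\ge s}e^{\varepsilon\sigma-\gamma\sigma/2}\le Ce^{-\gamma s/4}.\tag{4}$$

*Step 2: The active region around $v$ is small.* Let $Z$ be the set of agents that ever wake above height $3K$. Let $Z_v$ be the connected component of $v$ in $Z$, taken to be empty if $v\notin Z$.

Suppose $u\in Z_v$ wakes at a height $h>3K$, and take a path from $v$ to $u$ inside $Z$. By Lemma 2, each agent $x$ on the path has a wrong cluster $W(x)$ with $d_{\mathcal H}(x,W(x))\le\rho(W(x))$. For $u$ we apply the lemma at height $h$, which also gives $h\le3\log_2|W(u)|+3$.

Replace each $W(x)$ by the largest of these finitely many clusters that contains it. Both inequalities remain true, and the resulting clusters are equal or disjoint. Erasing loops from the sequence leaves a string whose last term is $W(u)$.

Outside $E_s$, this string has size less than $s$. Following it from $v$ to $u$ gives
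$$d_{\mathcal H}(v,u)\le129s/2^K,\qquad h\le3\log_2s+3.\tag{5}$$
In particular, outside $E_s$ we have $|Z_v|\le M_K\Gamma^{129s/2^K+1}\le Ce^{\varepsilon s}$.

*Step 3: The active region finishes quickly.* Let $s\ge2^K$, and let $A_s$ be the ball in $\mathcal G$ around $v$ of radius $M_K(129s/2^K+3K+3)$. It has at most $e^{Cs}$ agents. Let $F_s$ be the event that some agent of $A_s$ takes part in a cover task, of level at most $\log_2s+1$, that lasts more than $s^3$ steps. By Lemma 1,
$$\mathbb P(F_s)\le e^{Cs}(\log_2s+2)\cdot2e^{-cs^2/2}\le Ce^{-\gamma s/4}.$$
Vote and join tasks at these levels take time polynomial in the cluster size, which is $2^{O(\log^2s)}$. So outside $F_s$, every task at these levels that involves $A_s$ lasts at most $Ce^{\varepsilon s}$ steps.

Now work outside $E_s\cup F_s$. Consider an agent at height $h\le3K$. Once all agents within distance $M_K$ of it have reached height $h$, it rises within $O(M_K)$ steps plus the duration of one task. By induction on $h$ and (5), there is a time $\tau\le Ce^{\varepsilon s}$ by which $v$, the agents of $Z_v$, and their neighbors have all reached height $3K+1$. If $v\notin Z$, then $T_v\le\tau$.

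Otherwise, the agents that border $Z_v$ from outside never change state after $\tau$. In every step from $\tau$ until the last change in $Z_v$, some agent of $Z_v$ wakes, becomes ready, rises, or takes part in a task. For if none did, the deterministic rules of Algorithm 1 would meet the same states again, and nothing would ever change. By (5),
$$T_v\le\tau+|Z_v|\,(3\log_2s+4)\,(3+Ce^{\varepsilon s})\le Ce^{3\varepsilon s}.$$
Thus $\mathbb P(T_v>Ce^{3\varepsilon s})\le Ce^{-\gamma s/4}$ for all $s\ge2^K$. Since $\gamma/4\ge6q\varepsilon$, this gives $\mathbb P(T_v>t)\le Ct^{-2q}$. Part 1 follows.

*Step 4: The final opinion.* Suppose $n=\infty$. By part 1 and Lemma 1, almost surely the last voting clusters partition $\mathcal V$ and have a common verdict. Their adjacency graph is infinite, connected and locally finite, so it has arbitrarily long simple paths starting at the cluster of $v$. If the common verdict is wrong, these paths are strings, and $E_s$ occurs for every $s$. By (4), this has probability zero.

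Suppose $n<\infty$, and fix any signals. No cluster has level above $\log_2n$, so by Lemma 1 every agent almost surely stops. The last voting clusters again partition $\mathcal V$ and have a common verdict. As in Section 4.1, this is the verdict of $\mathcal V$, which is the maximum-likelihood estimate. The error bound is (3) with $U=\mathcal V$, summed over the false hypotheses. ∎

### 5.3 Discussion

Under a uniform prior, no procedure has smaller error probability than maximum likelihood. So on the finite networks covered by Theorem 1, the restrictions on memory and communication cost nothing in accuracy. The whole network transmits $O(n)$ bits in expectation. Moreover $\mathbb E[\max_iT_i]\le(Cn)^{1/q}$, which can be far below the diameter. Atypical signals may still require network-wide communication, and, as in [1], an agent never knows that it has sent its last message.

The cost bounds use the scores only through their boundedness and the lower bound $\kappa$ on the mean. For example, take independent bits that equal $1$ with probability $p$, take $r=0$, and let $a_x(\theta)$ be $2$ if $s_x=\theta$ and $1$ otherwise. For each $\delta>0$ and $\Delta$, we obtain one automaton that determines whether $p>1/2$, and then freezes at every site, whenever $|p-1/2|\ge\delta$. It works on every infinite connected graph with degrees at most $\Delta$. The automata of [12] are much smaller and need no margin $\delta$, but are tied to particular graphs.

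The choice of $K$ requires global bounds on the network and the signals. We next remove that requirement.

## 6 Modifying the MoD Algorithm to Require No Global Parameters

We return to streams of signals, as in [1], and allow unbounded degrees.

**Assumption 3 (Signal Streams).** Each agent $i$ receives a signal $s_{i,t}$ at every time-step. The vectors $(s_{i,t})_{i\in\mathcal V}$ are independent and identically distributed over time, with marginals $l_i(\cdot|\theta^*)$ and arbitrary dependence across agents. There is a $\delta>0$ such that
$$\sum_w\big(l_i(w|\theta)-l_i(w|\theta')\big)^2\ge\delta$$
whenever $i$ is a source for $\theta,\theta'$.

As is usual for finite-memory tests [6], an agent's transition probabilities may depend on its own likelihoods. We make three changes to MoD.

**Virtual agents.** An agent of degree $d$ simulates a path of $d$ virtual agents, one attached to each of its links. The virtual network is connected and has degrees at most $3$. It runs Algorithm 1 with $K=0$, so that blocks are single virtual agents. A real agent reports the opinion of its first virtual agent. On each link it transmits only the part of its state that concerns that link.

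**Access to sources.** For each pair of states, the sources announce themselves at time $0$. Every other agent points to a neighbor from which it first hears the announcement, and repeats it once. This gives one forest per pair, whose trees have depth at most $r$ and are therefore finite.

A request is passed up such a tree, and the answer is passed back down. In each forest, an agent serves one request at a time, taking pending requests from its children and its virtual agents in cyclic order. Every request is thus answered in finite time, using a constant number of bits per link.

A source $i$ answers with a vector in $\{0,1\}^m$, computed from a signal $w$ that arrives after it has taken up the request. Entry $\theta$ equals $1$ with probability
$$\tfrac12\Big(1+2l_i(w|\theta)-\sum_ul_i(u|\theta)^2\Big)\in[0,1],$$
which is a rescaled Brier score [20]. The mean of entry $\theta^*$ exceeds that of entry $\theta$ by $\frac12\sum_u(l_i(u|\theta^*)-l_i(u|\theta))^2$.

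**Ballots.** To draw a *ballot*, a virtual agent tosses a fair coin. On heads, the ballot is a uniformly random vector in $\{0,1\}^m$. On tails, the agent picks a pair of states uniformly at random and requests a vector through the corresponding forest.

In a level-$k$ vote, the token collects $k+1$ ballots from each member, one after another. The verdict is the first hypothesis with the largest total. The counters fit in the cluster's work cells. The scores and the update (2) are no longer used.

**Theorem 2.** *The modified algorithm depends only on $m$ and each agent's own likelihoods, and stores $O_m(1)$ bits per link at each agent. On every connected, locally finite, undirected network that satisfies Assumptions 1 and 3 for some $r$ and $\delta$, the following hold.*

1. *Almost surely, every agent changes state, transmits and reads a signal only finitely many times, and all final opinions coincide.*
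2. *If degrees are at most $\Delta$, the expected numbers of transmissions and of signals read by an agent are bounded in terms of $m,\Delta,r,\delta$.*
3. *If $n=\infty$, the final opinion is almost surely $\theta^*$. If $n<\infty$, it is wrong with probability at most a function of $n,m,\delta$ that tends to zero as $n\to\infty$.*

*Proof.* Lemmas 1 and 2 apply to the virtual network. Condition on everything that has happened when a ballot $Y$ begins to be drawn. Its coins are fresh, and any signal it uses arrives later. Every source contributes a nonnegative amount to the mean of $Y(\theta^*)-Y(\theta)$, and the source for the pair $\theta^*,\theta$ contributes at least $\delta/2$. So for each $\theta\ne\theta^*$, this conditional mean is at least $\eta=\delta/(2m^2)$.

The start of a vote is a stopping time, and the ballots of one vote are drawn in sequence. A level-$\ell$ vote has at least $(\ell+1)2^\ell$ ballots. By (1), a given virtual agent takes part in a wrong level-$\ell$ vote with probability at most
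$$\varepsilon_\ell=m\exp\big(-\eta^2(\ell+1)2^\ell/2\big).\tag{6}$$
No independence across agents is used here.

A ball of radius $R$ contains at most $3^{R+1}$ virtual agents. By Lemma 2, for every virtual agent $x$,
$$\mathbb P(x\text{ wakes at a height}\ge3j+3)\le\sum_{\ell\ge j}3^{64\cdot2^\ell+1}\varepsilon_\ell\le Ce^{-2^j},\tag{7}$$
where $C$ depends only on $m$ and $\delta$. Thus every virtual agent almost surely stops, having made finitely many requests. Each real agent serves finitely many virtual agents, so it stops too. Lemma 1 gives agreement, and part 1 follows.

If degrees are at most $\Delta$, the trees of the forests have bounded size and requests are answered in bounded time. Given that a level-$k$ task starts, its expected duration is $2^{O(k^2)}$. In a level-$k$ vote, each member makes at most $k+1$ requests. These costs are summable against (7), which proves part 2.

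For part 3, fix $j\ge1$. Generate in advance the initial coin and the uniformly random vector of every ballot that could be drawn at a level below $j$. Let $\mathcal F_j$ be the $\sigma$-algebra they generate. Call a virtual agent $x$ *lucky* if, for all virtual agents within distance $8\cdot2^j$ of $x$, all these coins show heads and all these vectors equal the indicator vector of $\theta^*$. By part 1 of Lemma 2, every vote below level $j$ in which a lucky agent takes part has verdict $\theta^*$.

Each virtual agent is lucky with probability at least some $p_j>0$, depending only on $j$ and $m$. These events are independent for agents at pairwise distance more than $16\cdot2^j$. A greedy choice gives at least $n_j=n/3^{16\cdot2^j+1}$ such agents.

If there is a lucky agent, choose the first one in a fixed enumeration. This choice is determined by $\mathcal F_j$. For $\ell\ge j$, the bound (6) also holds conditionally on $\mathcal F_j$, because those votes use other coins and fresh signals. The common final opinion is the verdict of the chosen agent's last vote. Hence
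$$\mathbb P(\text{the final opinion is wrong})\le(1-p_j)^{n_j}+\sum_{\ell\ge j}\varepsilon_\ell.$$
The first term is zero when $n=\infty$, and tends to zero as $n\to\infty$ for fixed $j$. The second tends to zero as $j\to\infty$. This proves part 3. ∎

## 7 Conclusions and Extensions

On undirected bounded-degree networks with locally identifiable hypotheses, anonymous finite automata with one independent signal each can reach the centralized decision and fall silent. Above a fixed network size, their expected cost per agent does not grow with the network. With streams of uniformly informative signals, they can learn almost surely on infinite locally finite networks without knowing any global parameter. In both cases, the agents build a hierarchy only where they disagree, and disagreement at large scales is too rare to keep the construction going.

Several questions remain open. Our constants are very large, and we have not tried to optimize them. Theorem 1 needs known bounds on the signals, while Theorem 2 needs fresh signals. We do not know whether one automaton can work for all signal strengths, on all bounded-degree graphs, with a single signal per agent. We also do not know whether the algorithm of Theorem 2 has a uniformly bounded expected stopping time on bounded-degree networks. Finally, our construction uses two-way links throughout, and it would be interesting to determine which directed networks admit similar guarantees.
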